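# Rate-optimal estimation of a regression function with jump points in a random design, without excess oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider random design regression with normal errors of known variance, and construct an estimator with a finite sample guarantee against excess oscillation. For every regression function and every design, with probability at least $1-1/n$, the estimator has no more oscillations of size greater than $\eta$ than the true function, simultaneously for all $\eta\ge0$. Unless it is constant, it also stays within the range of the true function. For bounded functions consisting of $k$ jumps and an element of a Besov ball $B^s_{p,q}$, the design-weighted mean integrated squared error is $O(n^{-2s/(1+2s)}+k\log n/n)$, uniformly over all designs. Here $p,q\ge1$ and $1/p<s<r$, where $r$ is a chosen polynomial order. The estimator does not depend on $s,p,q$ or $k$. In this range the result strengthens a theorem of Park and Kim, which has a logarithmic loss for $p<2$ and gives no guarantee on oscillations. For $1\le s<r$ and the uniform design, we also show that bounding the number of crossings of every horizontal line forces a logarithmic loss.

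*Keywords:* Adaptive estimation; Besov ball; Gibbs phenomenon; Jump point; Random design; Rate of convergence; Total variation.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, $n\ge3$, be independent pairs satisfying

$$Y_i=g(X_i)+\varepsilon_i. \tag{1}$$

The $X_i$ have an unknown distribution function $F$ on $[0,1]$. The errors are $N(0,\sigma^2)$ and independent of the design, and $\sigma>0$ is known. We write $\|u\|^2=\int u^2dF$ and $\|u\|_\infty=\sup|u|$.

Park and Kim (2006) studied the case $g=f+\Delta1_{[\tau,1]}$, where $f$ lies in a ball of $B^s_{p,q}$ with $s>1/2$ and $F^{-1}$ is Lipschitz. They estimate the jump, subtract it, apply the block thresholding rule of Cai (1999), and add the jump back. Their Theorem 3 bounds the mean integrated squared error (MISE) by a multiple of

$$n^{-\frac{2s}{1+2s}}\quad(p\ge2),\qquad n^{-\frac{2s}{1+2s}}(\log n)^{\frac{2-p}{p(1+2s)}}\quad(1\le p<2,\ sp\ge1). \tag{2}$$

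Their aim is to suppress the Gibbs phenomenon, and their evidence for this is numerical. The bound (2) cannot express it, because a small MISE is compatible with any number of wiggles.

We give a different estimator, for which the absence of excess oscillation is a theorem. When $s>1/p$, it also removes the logarithm from (2), for bounded functions with up to $n^{1/(1+2s)}/\log n$ jumps. No lower bound on the sizes or spacings of the jumps is needed.

Fast rates and control of oscillation have each been studied before. Adaptive Besov rates without logarithms are available in a random design through model selection (Baraud (2002), Birgé (2004)), with no statement about shape. Donoho (1995) showed that soft thresholding is, with high probability, as smooth as the truth in Besov norms, and its risk bound has a logarithmic loss. The closest work is that of Davies and Kovac (2001) and Davies, Kovac and Meise (2009), who minimize the number of local extremes over a multiscale confidence region. Their rates contain logarithms, as do those of Li, Guo and Munk (2019) for multiscale segmentation. Bauer et al. (2017) measure and test modes by their size, without aiming to estimate the function. To our knowledge, control of oscillations of all sizes has not previously been obtained at the exact minimax rate.

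Section 2 defines the guarantee and gives a correction that enforces it. Section 3 supplies a preliminary estimator and states the main result, Theorem 3. Sections 4 and 5 contain examples and concluding remarks, and Section 6 contains the proofs.

## 2. Removal of excess oscillation

We formulate the problem in Section 2.1, explain the method in Section 2.2, and construct the correction in Section 2.3.

### 2.1. Oscillation counts

A *zigzag of length* $d\ge1$ is a sequence $t_0<\dots<t_d$ in $[0,1]$ whose points are labelled alternately high and low, starting with either label. Let $l\le h$ be functions and let $\eta\ge0$. The zigzag is an *$\eta$-zigzag of $(l,h)$* if $l(t)-h(t')>\eta$ whenever a high point $t$ and a low point $t'$ are neighbors. Let $N_\eta(l,h)$ be the supremum of the lengths of such zigzags, or $0$ if there are none.

For a single function $u$ we take $l=h=u$ and write $N_\eta(u)$. This counts the alternating rises and falls of $u$ that exceed $\eta$. It is closely related to the number of persistence bars longer than $\eta$; see Bauer et al. (2017) for the latter.

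We say that $u$ is *dominated by* $g$ if

(a) $N_\eta(u)\le N_\eta(g)$ for every $\eta\ge0$;

(b) either $u$ is constant, or $\inf g\le u\le\sup g$.

With $\eta=0$, condition (a) says that $u$ has no more monotone pieces than $g$. It also implies that the total variation of $u$ is at most that of $g$, because $\mathrm{TV}(u)=\int_0^\infty N_\eta(u)\,d\eta$. For a finite sequence this identity follows by deleting the smallest swing and using induction. The general case follows by monotone convergence.

### 2.2. Discussion of the method

Lower confidence bounds for quantities such as $N_\eta(g)$ require no smoothness. They can be obtained by minimizing over a confidence set, as in Donoho (1988) and Davies, Kovac and Meise (2009). Certifying each of $K$ peaks separately costs about $K\log K/n$ in squared error. A count can be certified more cheaply, since only a few of the $K$ noise variables can be large at once. We express this by bounds of the form $j\log(K/j)$, familiar from Birgé and Massart (2001).

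The difficulty is that different values of $\eta$ call for different simplifications of the curve, and their costs could accumulate. We therefore treat large oscillations on coarser partitions, which have few blocks. We also choose a test statistic that telescopes over nested partitions, so that the error of the preliminary estimator is paid only once.

### 2.3. The correction

Put $m=\lfloor n/3\rfloor$. In this section sums over $i$ run over $m$ observations from (1). Fix a nonrandom step function $G$, a number $B>0$ with $|G|\le B$, a resolution $\rho>0$, and an integer $A\ge0$. Intervals may be single points, and all ties are broken by fixed rules.

*Partitions.* Call an interval $J$ *$\eta$-monotone* if $G(t)-G(t')\le\eta$ for all $t<t'$ in $J$, or if the same holds for $-G$. Let $M_\eta(G)$ be the smallest size of a partition of $[0,1]$ into such intervals. Choose a smallest partition for each $\eta=2^a\rho$, $0\le a\le A$. Let $\Pi_a$ be the common refinement of those with indices $a,\dots,A$, and put $K_a=|\Pi_a|$.

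The partitions $\Pi_a$ are nested, and the blocks of $\Pi_a$ are $2^a\rho$-monotone. Blocks at different levels are regarded as distinct. Put

$$w_a=(a+1)^2\ \ (a<A),\qquad w_A=1,\qquad \delta_a=\frac1{144w_a},\qquad \lambda=\log\{n(A+1)\}.$$

*Certified heights.* For $J\in\Pi_a$ and $|y|\le B$, let $\phi_{J,y}=(G-y)_+1_J$ and

$$Q_J(y)=\sum_i\phi_{J,y}(X_i)^2,\qquad H_J(y)=\sum_i\{Y_i-G(X_i)\}\phi_{J,y}(X_i)+\tfrac12Q_J(y).$$

Thus $2H_J(y)$ is the change in the residual sum of squares when $G$ is cut off at height $y$ on $J$. For $x>0$, let $y_J(x)$ be the supremum of those $y\in[-B,B]$ for which

$$H_J(y)-H_J(y')>2\delta_aQ_J(y)+16\sigma^2x/\delta_a\quad\text{for some }y'\in[y,B], \tag{3}$$

with $\sup\emptyset=-\infty$.

For a vector $x=(x_J)_{J\in\Pi_a}$, define $l_{a,x}=\min\{G,y_J(x_J)\}$ on each $J$. Define $h_{a,x}$ by applying the same construction to $-G$ and $-Y_i$ and changing the sign of the result. Then $l_{a,x}\le G\le h_{a,x}$, and this band widens as $x$ increases.

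*Thresholds.* Let $\Xi_a$ be the finite, nonempty set of vectors of positive integers $(x_J)_{J\in\Pi_a}$ such that

$$\sum_{J\in\mathcal E}x_J\le|\mathcal E|\{4+\log(K_a/|\mathcal E|)\}+\lambda\quad\text{for all nonempty }\mathcal E\subset\Pi_a. \tag{4}$$

For $a<A$ and each integer $j$ with $2^a\le j<2^{a+1}$, let $x^{(j)}$ minimize $N_{j\rho}(l_{a,x},h_{a,x})$ over $x\in\Xi_a$. For $J\in\Pi_a$, let $\hat x_J$ be the maximum of $x_J^{(j)}$ over these $j$. For $J\in\Pi_A$, put $\hat x_J=4+\log K_A+\lambda$.

*The corrected function.* Let $l=\min_al_{a,\hat x}$ and $h=\max_ah_{a,\hat x}$. Refine $\Pi_0$ into finitely many intervals on which $G$ is constant. Among the functions $u$ that are constant on these intervals and satisfy

$$\max(l-\rho/2,-B)\le u\le\min(h+\rho/2,B), \tag{5}$$

let $\hat g$ have the least total variation. It exists because the feasible set is compact and contains $G$.

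The cost of the correction is governed by the nonrandom quantity

$$\Lambda(G,\rho)=\sum_{a<A}w_a\{(a+4)K_a+2^a\lambda\}+K_A(4+\log K_A+\lambda). \tag{6}$$

Let $S(u)$ denote the number of sign changes of $u$, zeros being ignored.

**Theorem 1** *Let $F$ be arbitrary and let $g$ be measurable.*

*(i) With probability at least $1-1/n$, $\hat g$ is dominated by $g$. If $A=0$, then on the same event $S(\hat g-c)\le S(g-c)$ for all real $c$.*

*(ii) If $g$ is bounded, then, with an absolute constant $C$,*

$$E\|\hat g-g\|^2\le C\left\{\|G-g\|^2+\rho^2+(\sigma^2+B^2+\|g\|_\infty^2)\frac{\Lambda(G,\rho)}m\right\}.$$

## 3. Estimation of a regression function with jump points

Fix an integer $r\ge1$. For $0<s<r$ and $1\le p,q\le\infty$, let $B^s_{p,q}(R)$ be the Besov ball of radius $R$ on $[0,1]$, defined through the modulus of smoothness $\omega_r(f,t)_p$. Let $\mathcal G_k=\mathcal G_k(s,p,q,R)$ consist of the functions

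$$g=f+\sum_{j=1}^k\Delta_j1_{[\tau_j,1]},\qquad f\in B^s_{p,q}(R),\quad \|f\|_\infty\le R,\quad\|g\|_\infty\le R.$$

When $s>1/p$, we take the continuous version of $f$. Our risk bounds assume one of two conditions:

(D1) $s>1/p$, and $F$ is arbitrary;

(D2) $s>1/p-1/2$, and $F$ has a density bounded by $R$.

We use three disjoint subsamples of size $m$. The design points $X_1,\dots,X_m$ of the first are candidate jump locations. The second gives a preliminary estimator, and the third is used for the correction.

### 3.1. Preliminary estimator

We use complexity penalization in the manner of Barron and Cover (1991). The candidates come from the adaptive partitions of Birman and Solomjak (1967), with a tree code in the spirit of Cohen et al. (2001).

Dyadic intervals are open on the right, except at $1$. For such an interval $I$ and $0\le\nu<r$, put $\psi_{I,\nu}(x)=\{(x-\inf I)/|I|\}^\nu1_I(x)$. A *tree* is a finite, nonempty set of dyadic intervals that is closed under taking parents.

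A parameter $\theta$ consists of integers $b\ge0$, $B\ge1$ and $\kappa\ge0$, a tree $T$, indices $i_1,\dots,i_\kappa\in\{1,\dots,m\}$, and integer coefficients $z_{I,\nu}$ and $z_j$. Let $G_\theta$ be the truncation to $[-B,B]$ of the step function

$$2^{-b}\Big\lfloor\sum_{I\in T}\sum_{\nu<r}z_{I,\nu}\psi_{I,\nu}+\sum_{j=1}^\kappa z_j1_{[X_{i_j},1]}\Big\rfloor. \tag{7}$$

With $z$ running over all the coefficients, define

$$L(\theta)=b+3B+3|T|+\kappa(1+\log m)+\sum_z\{1+2\log(1+|z|)\},$$

$$\mathrm{pen}(\theta)=8(\sigma^2+B^2)\{L(\theta)+\Lambda(G_\theta,2^{-b})\}+m4^{-b}.$$

Let $\hat\theta$ minimize $\sum_i\{Y_i-G_\theta(X_i)\}^2+\mathrm{pen}(\theta)$, where the sum is over the second subsample. A minimizer exists because the sublevel sets of $L$ are finite.

**Proposition 2** *Let $\|g\|_\infty\le R$ and let $F$ be arbitrary. Conditionally on the first subsample,*

$$E\{m\|G_{\hat\theta}-g\|^2+\mathrm{pen}(\hat\theta)\}\le C\inf_\theta\{m\|G_\theta-g\|^2+\mathrm{pen}(\theta)\},$$

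*where $C$ depends only on $\sigma$ and $R$.*

### 3.2. Estimation of the function

The final estimator $\hat g$ is the correction of $G_{\hat\theta}$ computed from the third subsample, with $B$ and $\rho=2^{-b}$ taken from $\hat\theta$. Apart from the data, it depends only on $r$, $\sigma$ and $A$.

**Theorem 3** *Let $A=\lfloor(\log n)^{1/5}\rfloor$.*

*(i) For every $F$ and every measurable $g$, the estimator $\hat g$ is dominated by $g$ with probability at least $1-1/n$.*

*(ii) Let $0<s<r$, $1\le p,q\le\infty$, $R>0$ and $k\ge0$. Under (D1) or (D2),*

$$\sup_{g\in\mathcal G_k}E\|\hat g-g\|^2\le C\left(n^{-\frac{2s}{1+2s}}+\frac{k\log n}n\right),$$

*where $C$ does not depend on $n$, $k$ or $F$. If in addition $F^{-1}$ is a Lipschitz map of $[0,1]$ onto itself, the same bound, multiplied by the Lipschitz constant, holds for $E\int_0^1(\hat g-g)^2dx$.*

For the uniform design, $n^{-2s/(1+2s)}$ is the classical minimax rate with no jumps and no restriction on the estimator (see Donoho and Johnstone (1998) and Birgé (2004)). Domination therefore costs nothing in the rate.

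**Remark 1** Condition (D1) covers every case of (2) except the boundary $sp=1$. That boundary is covered by (D2), so there we also need $f$ and the design density to be bounded. Both conditions allow values $s\le1/2$.

Domination compares the sizes of oscillations and not the heights at which they occur. One might ask in addition that $\hat g$ cross no horizontal line more often than $g$. For $s\ge1$, the next theorem gives the exact cost of this in the rate.

**Theorem 4** *(i) Let $A=0$. For every $F$ and every measurable $g$, with probability at least $1-1/n$, $\hat g$ is dominated by $g$ and*

$$S(\hat g-c)\le S(g-c)\quad\text{for all real }c. \tag{8}$$

*For $s,p,q,R,k$ as in Theorem 3(ii), under (D1) or (D2),*

$$\sup_{g\in\mathcal G_k}E\|\hat g-g\|^2\le C\left\{\Big(\frac{\log n}n\Big)^{\frac{2s}{1+2s}}+\frac{k\log n}n\right\}.$$

*(ii) Let $F$ be uniform and $1\le s<r$. There is $c_*>0$ such that, for all large $n$, every estimator that satisfies (8) with probability at least $3/4$ for each $g\in\mathcal G_0$ has maximal MISE over $\mathcal G_0$ at least $c_*(\log n/n)^{2s/(1+2s)}$.*

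**Remark 2** Under (D1), the upper bounds remain true if $f$ also contains finitely many fixed terms $c(x-\tau)_+^\alpha$ or $c(\tau-x)_+^\alpha$ with $0<\alpha<r$. Such cusps and kinks affect only the constant; see Step 1 of Section 6.3.

## 4. Examples

Each statement about shape below holds with probability at least $1-1/n$.

If $g=1_{[\tau,1]}$, then $\hat g$ is monotone. Unless it is constant, it takes its values in $[0,1]$. There is thus neither ringing nor overshoot.

The first test function of Park and Kim (2006) is piecewise cubic. It rises from $0$ to $1$, drops by $1/2$, and then decreases to $0$. Here $N_0(g)=2$, so $\hat g$ changes direction at most once, and its total variation is at most $2$. Their second test function has a cusp followed by an upward jump on a decreasing stretch. Here $N_0(g)=4$, so $\hat g$ changes direction at most three times.

For the uniform design and $r\ge4$, Remark 2 gives both functions a MISE of order at most $n^{-2s/(1+2s)}$ for every $s<r$.

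## 5. Concluding Remarks

The results show which guarantees are compatible with the minimax rate. We do not claim a fast algorithm, the constants have not been optimized, and no simulation is reported. We do not know whether (8) forces a logarithmic loss when $s<1$.

Park and Kim (2006) also state the pointwise rate $(\log n/n)^{2s/(1+2s)}$. For $s>2$, this rate is incompatible with the conclusions of Theorem 3. To see this, take the uniform design, $g_0(x)=x(1-x)$ and $g_1=\min(g_0,1/4-cn^{-2/5})$. The Kullback–Leibler divergence between the two samples is $O(c^{5/2})$. For small $c$, an estimator satisfying Theorem 3(i) at $g_1$ is therefore, with probability at least $1/2$ under $g_0$, either constant or bounded by $1/4-cn^{-2/5}$. If it is consistent in $L_2$, its mean squared error at $1/2$ is at least of order $n^{-4/5}$.

## 6. Proofs

The letter $C$ stands for constants with the dependence allowed in the statement being proved.

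### 6.1. Proof of Theorem 1

We begin with an inequality that is used twice. Fix $J$ and $y_0$, and order the observations by decreasing $G(X_i)$. For $y\ge y_0$, the ratios $\phi_{J,y}(X_i)/\phi_{J,y_0}(X_i)$, where defined, lie in $[0,1]$ and are nonincreasing in $i$. Summation by parts gives, for real $b_i$ and $\nu=1,2$,

$$\sup_{y\ge y_0}\Big|\sum_ib_i\phi_{J,y}(X_i)^\nu\Big|\le\max_j\Big|\sum_{i\le j}b_i\phi_{J,y_0}(X_i)^\nu\Big|. \tag{9}$$

*Step 1: the noise.* Condition on the design, and put $W_J(y)=\sum_i\varepsilon_i\phi_{J,y}(X_i)$. For $J\in\Pi_a$, let $\xi_J$ be the smallest positive integer $x$ such that

$$|W_J(y)|\le\delta_aQ_J(y)+8\sigma^2x/\delta_a\quad\text{for all }|y|\le B, \tag{10}$$

and such that the same holds with $-G$ in place of $G$.

Fix an integer $x\ge1$ and put $u=8\sigma^2x/\delta_a$. If (10) fails at $y$, then $\delta_aQ_J(y)\le ju<|W_J(y)|$ for some integer $j\ge1$. Apply (9) at the smallest $y_0\in[-B,B]$ with $\delta_aQ_J(y_0)\le ju$. The partial sums are normal, with total variance at most $\sigma^2ju/\delta_a$. By the exponential maximal inequality, the probability of failure with a given $j$ is at most $2e^{-4jx}$. Hence

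$$\Pr(\xi_J>x)\le4\sum_{j\ge1}e^{-4jx}\le e^{-2x},\qquad Ee^{\xi_J}\le\sum_{x\ge1}e^{x-2(x-1)}\le e^2.$$

Within a level, the $\xi_J$ are independent. By Markov's inequality, they violate (4) with probability at most

$$\sum_{j=1}^{K_a}\binom{K_a}je^{2j}e^{-4j}(j/K_a)^je^{-\lambda}\le e^{-\lambda}\sum_{j\ge1}e^{-j}\le e^{-\lambda}.$$

So the event $\Omega$ that $(\xi_J)_{J\in\Pi_a}\in\Xi_a$ for all $a$ has probability at least $1-1/n$. On $\Omega$ we have $\xi_J\le\hat x_J$ for every $J\in\Pi_A$.

*Step 2: certified zigzags occur in $g$.* Suppose that $x\ge\xi_J$ and that $y,y'$ satisfy (3). Since $Q_J(y')\le Q_J(y)$, inequality (10) gives

$$0<H_J(y)-H_J(y')-W_J(y)+W_J(y')=\int_y^{y'}\sum_{X_i\in J,\ G(X_i)>v}\{g(X_i)-v\}\,dv.$$

Thus $\min(G,g)>y$ at some design point of $J$. There are finitely many design points, so whenever $y_J(x)>-\infty$ there is $t^*\in J$ with

$$\min\{G(t^*),g(t^*)\}\ge y_J(x). \tag{11}$$

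Now let $x_J\ge\xi_J$ for all $J\in\Pi_a$, let $\eta\ge2^a\rho$, and let $(t_i)$ be an $\eta$-zigzag of $(l_{a,x},h_{a,x})$. By (11) and its reflected version, the block of $t_i$ contains a point $t_i^*$ such that

$$\min(G,g)(t_i^*)\ge l_{a,x}(t_i)\ \ (t_i\text{ high}),\qquad\max(G,g)(t_i^*)\le h_{a,x}(t_i)\ \ (t_i\text{ low}). \tag{12}$$

We claim that $t_i^*<t_{i+1}^*$. This is clear when the two blocks differ. Suppose they are the same block $J$, and, by symmetry, that $t_i$ is high. Then $G(t_i)-G(t_{i+1})>2^a\rho$. Since $J$ is $2^a\rho$-monotone, $G$ has no rise greater than $2^a\rho$ in $J$. But $G(t_i^*)-G(t_{i+1}^*)>2^a\rho$ by (12), which proves the claim.

Hence $(t_i^*)$ is an $\eta$-zigzag of $g$, and

$$N_\eta(l_{a,x},h_{a,x})\le N_\eta(g). \tag{13}$$

*Step 3: proof of (i).* Work on $\Omega$. We may assume that $\hat g$ is not constant. Consider a maximal interval of constancy of $\hat g$ that is higher than each adjacent one. Its value exceeds $-B$. It must contain a point where $l=\hat g+\rho/2$, since otherwise lowering it slightly would preserve (5) and reduce the total variation. Likewise, each locally lowest interval contains a point where $h=\hat g-\rho/2$. Applying (11) at level $A$ to the global maximum, and its reflected version to the global minimum, proves (b).

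Take an $\eta$-zigzag of $\hat g$ of length $d$. For each high point, maximize $\hat g$ between its neighbors, using $0$ or $1$ when a neighbor is missing. The maximum is attained on a locally highest interval that contains neither neighbor. Move the high point to a point of this interval where $l=\hat g+\rho/2$. Then treat the low points in the same way.

These moves preserve the order, do not decrease $\hat g$ at high points, and do not increase it at low points. The result is an $(\eta+\rho)$-zigzag of $(l,h)$.

Let $j=\lfloor\eta/\rho\rfloor+1$, so that $\eta<j\rho\le\eta+\rho$. If $2^a\le j<2^{a+1}$ with $a<A$, then

$$d\le N_{j\rho}(l,h)\le N_{j\rho}(l_{a,x^{(j)}},h_{a,x^{(j)}})\le N_{j\rho}(l_{a,\xi},h_{a,\xi})\le N_{j\rho}(g)\le N_\eta(g).$$

The second inequality uses $\hat x\ge x^{(j)}$, the third uses $\xi\in\Xi_a$, and the fourth is (13). If $j\ge2^A$, apply (13) directly at level $A$ with $x=\hat x$. This proves (a).

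When $A=0$, the last case applies to every $0$-zigzag. By (12), $g$ is then at least as large at the high points $t_i^*$, and at least as small at the low ones, as $\hat g$ was at the original points. This gives $S(\hat g-c)\le S(g-c)$.

*Step 4: passage to $L_2(F)$.* We no longer condition on the design. Put $V=\sigma^2+B^2+\|g\|_\infty^2$. For fixed $y$, let $\bar H_J(y)$ and $\bar Q_J(y)=m\|\phi_{J,y}\|^2$ be the expectations of $H_J(y)$ and $Q_J(y)$. Define

$$d_J(y)=|H_J(y)-\bar H_J(y)|+|Q_J(y)-\bar Q_J(y)|,\qquad\zeta_J=\sup_{|y|\le B}\{d_J(y)-\delta_a\bar Q_J(y)\}\ge0.$$

We show that

$$E\zeta_J\le CV/\delta_a. \tag{14}$$

Let $y_0$ be the smallest point of $[-B,B]$ with $\bar Q_J(y_0)\le u$, and put $\Gamma(u)=\sup_{y\ge y_0}d_J(y)$. The sums involved have the form $\sum_iU_i\phi_{J,y}(X_i)^\nu$, where either $\nu=1$ and $U_i=Y_i-G(X_i)$, or $\nu=2$ and $U_i=1$.

Symmetrize with independent random signs and apply (9). Then use the inequalities of Doob and Khintchine conditionally on the data. This bounds the fourth moment of each centered supremum by

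$$CE\Big\{\sum_iU_i^2\phi_{J,y_0}(X_i)^{2\nu}\Big\}^2\le C(V^2u^2+V^3u),$$

since $\phi_{J,y_0}^2\le4V$ and $E[\{Y_i-G(X_i)\}^4\mid X_i]\le CV^2$. Thus $E\Gamma(u)^4\le CV^2u^2$ for $u\ge V$.

With $u_j=2^jV/\delta_a^2$, we have

$$\zeta_J\le\Gamma(u_0)+\sum_{j\ge1}\{\Gamma(u_j)-\delta_au_{j-1}\}_+\le\Gamma(u_0)+\sum_{j\ge1}\frac{\Gamma(u_j)^4}{(\delta_au_{j-1})^3}.$$

Taking expectations proves (14).

*Step 5: proof of (ii).* For $a<A$, divide $\Pi_a$ into at most $2^a$ sets $\mathcal E_j$, according to which $x^{(j)}$ attains $\hat x_J$. Apply (4) to $x^{(j)}$ on each nonempty $\mathcal E_j$. By concavity, $\sum_j|\mathcal E_j|\log(K_a/|\mathcal E_j|)\le K_a\log2^a$. Therefore

$$\sum_aw_aK_a\le\sum_aw_a\sum_{J\in\Pi_a}\hat x_J\le\Lambda(G,\rho). \tag{15}$$

Define numbers $c_J$ recursively, starting at level $A$. Let $c_J'=B$ for $J\in\Pi_A$. For $J\in\Pi_a$ with $a<A$, let $c_J'=c_{J'}$, where $J\subset J'\in\Pi_{a+1}$. In both cases put

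$$c_J=\min[c_J',\ \max\{y_J(\hat x_J),-B\}].$$

Then

$$H_J(c_J)-H_J(c_J')\le2\delta_aQ_J(c_J)+16\sigma^2\hat x_J/\delta_a.$$

This is trivial if $c_J=c_J'$. Otherwise (3) fails for every $y>c_J$, and we let $y\downarrow c_J$ with $y'=c_J'$. By the definition of $\zeta_J$, and because $\bar Q_J(c_J')\le\bar Q_J(c_J)$,

$$\bar H_J(c_J)-\bar H_J(c_J')\le6\delta_a\bar Q_J(c_J)+4\zeta_J+16\sigma^2\hat x_J/\delta_a. \tag{16}$$

Put $\phi_a=\sum_{J\in\Pi_a}\phi_{J,c_J}$ and $\phi_{A+1}=0$, so that $0\le\phi_A\le\dots\le\phi_0$. Let

$$\mathcal H(\phi)=m\int\{(g-G)\phi+\phi^2/2\}\,dF.$$

Since the partitions are nested, the left sides of (16) sum over $\Pi_a$ to $\mathcal H(\phi_a)-\mathcal H(\phi_{a+1})$. Summing over $a$ and using $6\sum_a\delta_a\le1/8$, we obtain

$$\mathcal H(\phi_0)\le\frac m8\|\phi_0\|^2+Z,\qquad Z=\sum_a\sum_{J\in\Pi_a}(4\zeta_J+16\sigma^2\hat x_J/\delta_a).$$

By (14) and (15), $EZ\le CV\Lambda(G,\rho)$. On the other hand, $\mathcal H(\phi_0)\ge m(\|\phi_0\|^2/4-\|G-g\|^2)$. Hence

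$$E\|\phi_0\|^2\le8\|G-g\|^2+CV\Lambda(G,\rho)/m.$$

Finally, $G-\phi_0=\max(l,-B)$, so (5) gives $(G-\hat g)_+\le\phi_0+\rho/2$. The reflected argument bounds $(\hat g-G)_+$, and (ii) follows. ∎

### 6.2. Proof of Proposition 2

There are at most $4^t$ trees with $t$ elements, and $\sum_{z\in\mathbb Z}e^{-1}(1+|z|)^{-2}<1$. Writing $B_\theta$ for the component $B$ of $\theta$, we get

$$\sum_\theta B_\theta^2e^{-L(\theta)}\le(1-e^{-1})^{-2}\sum_{B\ge1}B^2e^{-3B}\sum_{t\ge1}(4e^{-3})^t\le1.$$

Since $x_+\le e^x$, any variables $Z_\theta$ with $Ee^{Z_\theta}\le1$ satisfy

$$E\sup_\theta B_\theta^2\{Z_\theta-L(\theta)\}_+\le1. \tag{17}$$

Write $\Sigma(u)=\sum_iu(X_i)^2$ and $D_\theta=G_\theta-g$. Apply (17) with $Z_\theta=\{2\sum_i\varepsilon_iD_\theta(X_i)-\Sigma(D_\theta)/2\}/(4\sigma^2)$. This gives, for all $\theta$,

$$2\sum_i\varepsilon_iD_\theta(X_i)\le\tfrac12\Sigma(D_\theta)+4\sigma^2L(\theta)+U_1,\qquad EU_1\le4\sigma^2. \tag{18}$$

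If $u^2\le K$, the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives

$$E\exp[\{m\|u\|^2/2-\Sigma(u)\}/K]\le1. \tag{19}$$

Let $g_B$ be the truncation of $g$ to $[-B,B]$. Use (19) and (17) with $u=G_\theta-g_{B_\theta}$ and $K=4B_\theta^2$. Use (19) also with $K=R^2$ for the finitely many nonzero functions $g_B-g$, $B\ge1$ an integer.

The functions $G_\theta-g_{B_\theta}$ and $g_{B_\theta}-g$ never have opposite signs. The sum of their squares therefore lies between $D_\theta^2/2$ and $D_\theta^2$. It follows that, for all $\theta$,

$$m\|D_\theta\|^2\le4\Sigma(D_\theta)+16B_\theta^2L(\theta)+U_2,\qquad EU_2\le16+4R^3. \tag{20}$$

By (18) and (20), the criterion minus $\sum_i\varepsilon_i^2$ is, for every $\theta$, at least

$$m\|D_\theta\|^2/8+\mathrm{pen}(\theta)/2-U_1-U_2/8.$$

At a fixed $\theta$, the criterion minus $\sum_i\varepsilon_i^2$ has expectation $m\|D_\theta\|^2+\mathrm{pen}(\theta)$. Compare $\hat\theta$ with this $\theta$ and take expectations. The additive constants are absorbed because $\mathrm{pen}\ge1$. ∎

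### 6.3. Proof of Theorem 3

Part (i) follows from Theorem 1(i) by conditioning on the first two subsamples. For (ii), Theorem 1(ii) and Proposition 2 give

$$E\|\hat g-g\|^2\le CE\inf_\theta\{\|G_\theta-g\|^2+\mathrm{pen}(\theta)/m\}. \tag{21}$$

It remains to exhibit a good $\theta$. Let $\rho=2^{-b}$ and $D=\rho^{-1/s}$, where $b$ will be chosen so that $D\le Cn$.

*Step 1: approximation of $f$.* We find a bounded function $f^\circ$ and a constant $\gamma>0$ such that $\|f-f^\circ\|\le C\rho$, $\int_0^1(f^\circ)^2dx\le C$, and

$$\mathcal N(a):=\#\{I\text{ dyadic}:e_I>2^a\rho\}\le CD2^{-\gamma a},\qquad a=0,1,\dots. \tag{22}$$

Here $e_I$ is the error of best uniform approximation of $f^\circ$ on $I$ by polynomials of degree less than $r$.

By decreasing $p$ if necessary, we may assume $p<\infty$. Say that $I$ has *depth* $j$ if $|I|=2^{-j}$. Whitney's inequality (see DeVore and Popov (1988)) provides functions $f_j$, polynomial of degree less than $r$ on each interval of depth $j$, with

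$$\|f-f_j\|_{L_p[0,1]}\le C\omega_r(f,2^{-j})_p\le C2^{-js}.$$

For $I$ of depth $j\ge1$, put $\beta_I=\sup_I|f_j-f_{j-1}|$. Equivalence of norms on polynomials gives

$$\sum_{|I|=2^{-j}}\beta_I^p\le C2^{j(1-sp)}. \tag{23}$$

Suppose first that $sp>1$, and take $f^\circ=f$. The $f_j$ converge uniformly to $f$. For $I$ of depth $j$,

$$e_I\le\sum_{i>j}\max\{\beta_{I'}:I'\subset I,\ |I'|=2^{-i}\}.$$

By Minkowski's inequality, (23) also holds for the $e_I$. Hence

$$\#\{I:e_I>\eta\}\le\sum_j\min\{2^j,\ C\eta^{-p}2^{j(1-sp)}\}\le C\eta^{-1/s},$$

which is (22) with $\gamma=1/s$.

For a term as in Remark 2, Taylor's formula gives $e_I\le C|I|^\alpha\{1+\mathrm{dist}(\tau,I)/|I|\}^{\alpha-r}$. The number of $I$ with $e_I>\eta$ is then zero for large $\eta$, and otherwise at most

$$\sum_j\min\{2^j,\ C(2^{-j\alpha}/\eta)^{1/(r-\alpha)}\}\le C\eta^{-1/r}\le C\eta^{-1/s}.$$

Since $e_I$ is subadditive in the function, adding such terms preserves (22).

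In the remaining case (D2) holds. Replacing $p$ by $\min(p,2)$, we may assume $p\le2$ and $sp\le1$. Put $\mu=sp+p/2-1>0$ and $j_0=\lceil\log_2D\rceil$. Retain an interval $I$ of depth $j=j_0+i$, $i\ge1$, if $\beta_I>2^{i/2}\rho$. Let $f^\circ$ be $f_{j_0}$ plus the terms $(f_j-f_{j-1})1_I$ for the retained intervals.

By (23), at most $CD2^{-i\mu}$ intervals of depth $j_0+i$ are retained, so the sum is finite. The discarded terms of that depth have squared $L_2[0,1]$ norm at most

$$C2^{-j}(2^{i/2}\rho)^{2-p}2^{j(1-sp)}\le C\rho^22^{-i\mu}.$$

As the design density is bounded, this gives both norm bounds.

An interval with $e_I>2^a\rho$ is of one of three kinds.

1. Its depth is less than $j_0-a$. There are at most $CD2^{-a}$ such intervals.
2. Its depth is at least $j_0-a$, and it contains a retained interval of depth greater than $j_0+a$. There are at most $CD\sum_{i>a}(i+a+1)2^{-i\mu}$ of these.
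3. Its depth is at least $j_0-a$, and it contains an interval $I'$ of depth in $(j_0-a,j_0+a]$ with $\beta_{I'}>2^a\rho/(2a+1)$. By (23), there are at most $CD(2a+1)^{p+2}2^{a(1-sp-p)}$ of these.

Since $1-sp-p<0$, (22) follows.

*Step 2: choice of $\theta$.* Let $T$ consist of $[0,1]$ and both children of every $I$ with $e_I>\rho$. This is a tree, since $e_I$ increases with $I$, and $|T|\le CD$.

Let $P_I$ be a best approximating polynomial on $I$. Working down from the root, choose the $z_{I,\nu}$ by rounding, so that $\rho\sum_{I'\supset I}\sum_\nu z_{I',\nu}\psi_{I',\nu}$ is within $r\rho$ of $P_I$ on $I$. If $I$ has parent $I^*$, then $|z_{I,\nu}|\le Ce_{I^*}/\rho$. These coefficients contribute to $L$ at most

$$C\sum_{e_I>\rho}\{1+\log(e_I/\rho)\}\le C\sum_{a\ge0}\mathcal N(a)\le CD.$$

By (22), $e_{[0,1]}\le C\rho D^{1/\gamma}$. The root coefficients are at most $C(1+e_{[0,1]})/\rho$ in absolute value. So they, and $b$, contribute $O(1+\log D)$.

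Next let $v=g-f$. Move each $\tau_j$ to the smallest of $X_1,\dots,X_m$ in $[\tau_j,1]$, deleting the jump if there is none, and call the result $v'$. Every value of $v'$ is zero or a value of $v$. Thus $|v'|\le2R$, and $v'$ has at most $k'=\min(k,m)$ jumps.

Let $X$ be a new design point. If $v'(X)\ne v(X)$, then for some $j$ the point $X$ is the unique smallest of $X,X_1,\dots,X_m$ in $[\tau_j,1]$. By exchangeability, $E\|v-v'\|^2\le16R^2k/(m+1)$.

Use $\lfloor v'/\rho\rfloor$ as the jump part of (7), and take $B=\lceil R\rceil$. The function (7) is then uniformly within $(r+3)\rho$ of $f^\circ+v'$. Truncation does not increase its distance from $g$. Therefore

$$E\|G_\theta-g\|^2\le C(\rho^2+k/n),\qquad L(\theta)\le C(D+k\log n). \tag{24}$$

*Step 3: cost of the correction.* We claim that

$$M_{2^a\rho}(G_\theta)\le C(D2^{-\gamma a}+k'+1). \tag{25}$$

The function $G_\theta$ is monotone on each of at most $r|T|+k'$ intervals. This proves (25) when $2^a<4(r+3)$.

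For larger $a$, the maximal dyadic intervals with $e_I\le2^{a-2}\rho$ form a partition with $1+\mathcal N(a-2)$ members. So (7) is within $2^{a-1}\rho$ of a function that is monotone on each of at most $r\{1+\mathcal N(a-2)\}+k'$ intervals. These intervals are $2^a\rho$-monotone for (7), and remain so after truncation. This proves (25).

It follows that $K_a\le C\{D2^{-\gamma a}+(k'+1)(A-a+1)\}$ and $\log K_A\le C\log n$. For $A\le\log n$, formula (6) now gives

$$\Lambda(G_\theta,\rho)\le C\{D+(k+1)A^5+(A^22^A+D2^{-\gamma A}+k+1)\log n\}. \tag{26}$$

Choose $\rho\asymp n^{-s/(1+2s)}$, so that $D\asymp n\rho^2\asymp n^{1/(1+2s)}$. For $A=\lfloor(\log n)^{1/5}\rfloor$ we have

$$A^5\le\log n,\qquad2^{-\gamma A}\log n\le C,\qquad(A^22^A+1)\log n\le CD.$$

Thus $\Lambda(G_\theta,\rho)\le C(D+k\log n)$. Together with (21) and (24), this gives the risk bound. The last assertion of the theorem follows by the substitution $x=F^{-1}(t)$. ∎

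### 6.4. Proof of Theorem 4

The shape statement in (i) follows from Theorem 1(i). For $A=0$, (26) gives $\Lambda(G_\theta,\rho)\le C(D+k)\log n$. The risk bound follows from (21) and (24) with $\rho\asymp(\log n/n)^{s/(1+2s)}$.

For (ii), choose infinitely differentiable functions $\chi_0,\chi_1:[0,1]\to[0,1]$ that equal $0$ on $[0,1/7]$ and $1$ on $[6/7,1]$. Let $\chi_0$ be nondecreasing. Let $\chi_1$ equal $1$ on $[2/7,3/7]$ and $0$ on $[4/7,5/7]$. Put $K=\lceil(n/\log n)^{1/(1+2s)}\rceil$ and $\rho=c_0K^{-s}$. For $v\in\{0,1\}^K$, define

$$g_v(x)=\rho\{j+\chi_{v_j}(Kx-j)\},\qquad x\in I_j=[j/K,(j+1)/K],\quad0\le j<K.$$

Since $s\ge1$, we have $0\le g_v\le c_0$. Also $|g_v(x)-\rho Kx|\le\rho$ and $|g_v^{(r)}|\le C\rho K^r$. As $r\ge2$, it follows that $\omega_r(g_v,t)_p\le C\rho\min\{1,(Kt)^r\}$. Hence $g_v\in\mathcal G_0$ when $c_0$ is small.

Give $v$ the uniform prior. Its coordinates are independent given the data. Put $\pi_j=\Pr(v_j=0\mid\text{data})=(1+e^{\ell_j})^{-1}$, where $\ell_j$ is the log likelihood ratio for $v_j$. Given $v$ and the design, $\ell_j$ is normal with some variance $V_j$ and mean $\pm V_j/2$, where

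$$EV_j\le\frac{n\rho^2}{\sigma^2K}\le\frac{c_0^2\log n}{\sigma^2}.$$

Let $\mathcal B=\{j:\pi_j<K^{-1/2}\}$. Membership of $\mathcal B$ requires $\ell_j>\log(K^{1/2}-1)$. For small $c_0$ and large $n$, Markov's inequality gives $E|\mathcal B|\le K/16$. Hence $\Pr(|\mathcal B|>K/4)\le1/4$.

Let $\check g$ be an estimator as in (ii), and let $\mathcal A$ be the set of $j$ such that

$$\int_{I_j}[\check g(x)-\rho\{j+\chi_1(Kx-j)\}]^2dx<\frac{\rho^2}{28K}.$$

If $j\in\mathcal A$, the difference in the integrand is less than $\rho/2$ in absolute value at some point of each of the four prescribed flat parts. So $\check g-\rho(j+1/2)$ has at least three sign changes. If $v_j=0$, then $g_v-\rho(j+1/2)$ has only one. Thus (8) forces $v_j=1$ for all $j\in\mathcal A$, and

$$\frac34\le E\prod_{j\in\mathcal A}(1-\pi_j)\le\Pr(|\mathcal A\setminus\mathcal B|\le K/16)+e^{-\sqrt K/16}.$$

With probability at least $1/2-o(1)$, we therefore have both $|\mathcal A|\le5K/16$ and $\sum_jv_j\ge3K/8$. On this event at least $K/16$ indices satisfy $v_j=1$ and $j\notin\mathcal A$, so $\|\check g-g_v\|^2\ge\rho^2/448$. Since $\rho^2\asymp(\log n/n)^{2s/(1+2s)}$ and the maximal risk is at least the Bayes risk, (ii) follows. ∎
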